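# All Facets of the Convex Hull of a Symmetric Multilinear Polynomial over a Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex hull of the graph of a symmetric multilinear polynomial over $[\ell,u]^n$ has compact extended formulations, but its facets were known only for special classes. We determine the facets for every such polynomial. An explicit greedy rule turns each ordering of $\{0,\dots,n\}$ into a facet, and every nonvertical facet arises in this way up to a permutation of the variables. We also give a linear-time test for these representatives, which are called core facets. The largest possible number of core facets is $2^{\Theta(n)}$ in general and $\Theta(n^{\lfloor d/2\rfloor})$ for fixed degree $d$. The monomial $x_1\cdots x_n$ over $[-1,r]^n$ has exponentially many core facets for every $r>1$. For $r>2$ we list them without repetition and count them exactly. These results answer three questions of Xu, Adams and Gupte.

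**Keywords.** Convex hull, multilinear polynomial, permutation invariance, convex majorant, greedy algorithm

## 1 Introduction

Let $n\ge2$ and $N=\{1,\dots,n\}$. A *symmetric multilinear polynomial* (SMP) is a function
$$m(x)=\sum_{i=2}^n\gamma_i\sum_{J\subseteq N,\ |J|=i}\ \prod_{j\in J}x_j ,$$
where the $\gamma_i$ are not all zero. Given $\ell<u$, we study the convex hull of
$$G=\{(x,y): x\in X,\ y=m(x)\},\qquad X=[\ell,u]^n .$$
This polytope is the tightest convex relaxation of the equation $y=m(x)$ over $X$. Permuting the variables maps facets to facets. It therefore suffices to know the *core facets*, which are those that involve $y$ and have their $x$-coefficients in nondecreasing order.

Xu, Adams and Gupte [XAG20] introduced core facets. Their main theorems list them in two cases: there are at most $n+1$ when $m$ is supermodular, and $n+3$ for $x_1\cdots x_n$ over $[-1,1]^n$. They pose three questions [XAG20, Section 7].

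1. What is the convex hull for $x_1\cdots x_n$ over $[-1,r]^n$ when $r>0$ and $r\ne1$?
2. What is an explicit minimal description of $\operatorname{conv}G$ for a general SMP?
3. Is the number of core facets always linear, or at least polynomial, in $n$?

### 1.1 Our Contributions

Theorem 3.1 answers the second question, and with it the first. For every SMP, it gives a recursion whose outputs are exactly the core facets. No output has to be tested or discarded, although different inputs can give the same facet. The theorem also gives a necessary and sufficient condition for being a core facet that can be checked with $O(n)$ operations.

The answer to the third question is negative. There are never more than $2^n$ core facets (Theorem 4.1), but the monomial over $[-1,r]^n$ has exponentially many for every positive $r\neq1$ (Theorem 5.1). For $r>2$ their number satisfies the Pell recurrence in steps of two and is $\Theta((1+\sqrt2)^{n/2})$. For SMPs of degree at most a fixed $d$, the maximum is $\Theta(n^{\lfloor d/2\rfloor})$ (Theorem 4.2). Thus a linear bound holds through degree three and fails from degree four on.

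Separation nevertheless takes only $O(n\log n)$ operations for every fixed degree, and for the monomial with $r>2$ (Proposition 6.1). The method of [XAG20, Proposition 2.5] spends $O(n)$ operations on each core facet.

#### 1.1.1 Related Results in Literature

The supermodular case goes back to Edmonds [Edm70], Lovász [Lov83], and Tawarmalani, Richard and Xiong [TRX13]. The monomial over $[-1,1]^n$ was treated in [AGX19]. For general SMPs, [XAG20] characterizes the core facets whose coefficients are all equal or all distinct, and gives necessary conditions for the others.

Kim, Tawarmalani and Richard [KTR22] construct polynomial-size extended formulations for permutation-invariant sets, including the graph of the monomial over any $[\ell,u]^n$. These formulations do not identify the facets in the original space. In that space, Meyer and Floudas [MF04] treat trilinear monomials over mixed-sign boxes. Lee, Skipper and Speakman [LSS26] treat monomials over nonnegative boxes with at most one positive lower bound.

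We work with the convex sequences that lie above a given sequence. This reduction is [XAG20, Lemma 2.3]. Convex majorants also appear as price functions in Bayesian persuasion [DM19], and the affine pieces with one or two contact points that we use resemble the pooling and bi-pooling intervals of [KMS21, ABSY23]. Augias and Uhe [AU25] find the extreme points of sets of convex functions lying between two convex bounds, whereas our lower bound is arbitrary. Our anchor condition is a form of the Schoenberg–Whitney interpolation condition [SW53] for linear splines. Our greedy rule is modelled on Edmonds' description of the vertices of a polymatroid [Edm70].

### 1.2 Organisation of the Paper

Section 2 translates inequalities into sequences. Section 3 states and proves the facet description, and Section 4 counts the core facets. Section 5 treats monomials over mixed-sign boxes, and Section 6 treats separation. Section 7 lists the remaining questions. Examples are in the Appendix.

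## 2 Preliminaries

The set $\operatorname{conv}G$ is the polytope whose vertices are the points $(x,m(x))$ with $x\in\{\ell,u\}^n$ [Rik97, She97]. It is full-dimensional because $m$ is not affine.

Put $K=\{0,\dots,n\}$ and $z_j=(x_j-\ell)/(u-\ell)$. For $k\in K$, let $z^k$ have ones in its first $k$ entries and zeros elsewhere, and let $x^k$ be the corresponding vertex of $X$. Fix a sign $\varepsilon\in\{1,-1\}$ and define
$$f_k=\varepsilon\, m(x^k),\qquad k\in K .$$
We identify a sequence $g\in\mathbb R^K$ with its piecewise linear interpolant on $[0,n]$. We write $\Delta_kg=g_{k-1}-2g_k+g_{k+1}$, so $g$ is convex when every $\Delta_kg$ is nonnegative. A *line* is an affine function of $k$.

After positive scaling, every inequality that involves $y$ has the form
$$\varepsilon y\ \le\ A_L(z):=L_0+\sum_{j=1}^n(L_j-L_{j-1})\,z_j \tag{1}$$
for a unique sign $\varepsilon$ and a unique $L\in\mathbb R^K$. Note that $A_L(z^k)=L_k$. The coefficients in (1) are nondecreasing exactly when $L$ is convex. Define
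$$\mathcal M(f)=\{L: L\text{ is convex and }L\ge f\},\qquad \mathcal F(f)=\{L: (1)\text{ is a core facet}\}.$$
The facets that do not involve $y$ are implied by $x\in X$. Hence $\operatorname{conv}G$ is described by $x\in X$ and the permuted copies of (1), taken over both signs and all $L\in\mathcal F(f)$.

The *knots* of a convex sequence $L$ are $0$, $n$, and the points with $\Delta_kL>0$. A *piece* is an interval $[a,b]$ between consecutive knots. It is *short* if $b=a+1$ and *long* otherwise. Its *block* is $\{a+1,\dots,b\}\subseteq N$. The line that agrees with $L$ on a piece lies strictly below $L$ outside that piece.

The next lemma restates [XAG20, Lemmas 2.3 and 3.1].

**Lemma 2.1.** *Let $L$ be convex and let $z\in\{0,1\}^n$ have $k$ ones. Then $A_L(z)\ge L_k$, with equality if and only if $z$ and $z^k$ have equally many ones in each block. In particular, (1) is valid if and only if $L\ge f$.*

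*Proof.* The coefficients of $A_L$ are constant on each block and increase strictly from one block to the next. A choice of $k$ coefficients therefore has the least possible sum exactly when it fills the blocks from left to right. ∎

## 3 Characterization of Core Facets

### 3.1 The Description

Let $L\in\mathcal M(f)$. We use the following terms.

- A *contact* is a point $k\in K$ with $L_k=f_k$.
- A *pivot* is a contact that is not a knot.
- A *chain* is a maximal interval of $K$ that contains no short piece. The chains partition $K$. Each is a single knot or a union of consecutive long pieces.
- An *anchor* is either a knot that is a contact, or a piece with at least two pivots.

**The greedy rule.** Given an ordering $\pi$ of $K$, compute the entries of $L=L^\pi$ in that order. Suppose $k$ is next. Among the points already processed, let $a$ and $a'$ be the nearest and second nearest to the left of $k$. Let $b$ and $b'$ be the nearest and second nearest to the right. Set $L_k$ to the largest of $f_k$ and the two numbers
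$$L_a+(k-a)\max\left\{\frac{L_a-L_{a'}}{a-a'},\ \max_{a<j\le k}\frac{f_j-L_a}{j-a}\right\}, \tag{2}$$
$$L_b+(b-k)\max\left\{\frac{L_b-L_{b'}}{b'-b},\ \max_{k\le j<b}\frac{f_j-L_b}{b-j}\right\}. \tag{3}$$
Expression (2) is omitted if $a$ does not exist, and its first quotient is omitted if $a'$ does not exist. The same convention applies to (3).

**Theorem 3.1.** *For every SMP, every box $[\ell,u]^n$ and either sign $\varepsilon$, the following statements about $L\in\mathbb R^K$ are equivalent.*

- *(a) Inequality (1) is a core facet of $\operatorname{conv}G$.*
- *(b) $L\in\mathcal M(f)$, every long piece contains a pivot, and every chain contains an anchor.*
- *(c) $L=L^\pi$ for some ordering $\pi$ of $K$.*

*Consequently, $\operatorname{conv}G$ consists of the points $(x,y)\in X\times\mathbb R$ that satisfy*
$$\varepsilon y\le L^\pi_0+\sum_{j=1}^n\left(L^\pi_j-L^\pi_{j-1}\right)\frac{x_{\rho(j)}-\ell}{u-\ell}$$
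*for both signs $\varepsilon$, all orderings $\pi$ of $K$ and all permutations $\rho$ of $N$. Every one of these inequalities defines a facet.*

Condition (b) can be checked in one pass over $K$. When $f$ is convex, every ordering gives $L^\pi=f$, and we recover the polymatroid inequalities.

### 3.2 Proof of the Description

**Lemma 3.2.** *$L^\pi$ is the lexicographic minimum of $\mathcal M(f)$ when entries are compared in the order $\pi$.*

*Proof.* Suppose values are prescribed on a nonempty set $S\subseteq K$. They extend to a member of $\mathcal M(f)$ if and only if their piecewise linear interpolant on $[\min S,\max S]$ is convex and at least $f$ there. This is necessary because a convex sequence lies below such an interpolant. It is sufficient because the interpolant can be continued on both sides by steep enough lines.

The first step of the rule assigns the least possible value, namely $f_k$. Now suppose the values on $S$ extend, and assign a value $t$ to the next point $k$. The conditions of the criterion that do not involve $t$ already hold. The remaining conditions are of two kinds:

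- convexity at $a$ and at $b$, and domination of $f$ on $(a,k]$ and on $[k,b)$;
- convexity at $k$, if both $a$ and $b$ exist.

The conditions of the first kind say precisely that $t$ is at least the greedy value. The condition of the second kind is an upper bound on $t$. Some $t$ is feasible, so the greedy value is the least feasible one. The lemma follows by induction. ∎

**Lemma 3.3.** *Statement (c) implies statement (a).*

*Proof.* Let $L=L^\pi$. List all facets with left side $\varepsilon y$ as $\varepsilon y\le B_i(z)$. Each $B_i$ is a permuted copy of $A_{L^i}$ for some $L^i\in\mathcal F(f)\subseteq\mathcal M(f)$.

Since (1) is valid, $\min_iB_i\le A_L$ on $[0,1]^n$. By the minimax theorem, there are weights $\theta_i\ge0$ with sum one such that $\sum_i\theta_iB_i\le A_L$ on $[0,1]^n$. Evaluating at $z^k$ and using Lemma 2.1 gives
$$L_k\ge\sum_i\theta_iL^i_k,\qquad k\in K. \tag{4}$$
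Suppose that every $L^i$ with $\theta_i>0$ agrees with $L$ at the points preceding $k$ in $\pi$. Lemma 3.2 gives $L^i_k\ge L_k$ for these $i$, and (4) forces equality. By induction, $L=L^i$ whenever $\theta_i>0$. ∎

**Lemma 3.4.** *Statement (a) implies statement (b).*

*Proof.* Lemma 2.1 gives $L\in\mathcal M(f)$. Let $Z\subseteq\{0,1\}^n$ be the set of vertices at which (1) is tight. The facet is not vertical, so $Z$ affinely spans $\mathbb R^n$. By Lemma 2.1, each $z\in Z$ has the same block sums as $z^k$ for some contact $k$.

Suppose a long piece $[a,b]$ has no pivot. Then every $z\in Z$ is constant on its block. So $Z$ lies in the hyperplane $z_{a+1}=z_b$, a contradiction.

Suppose next that a chain has no anchor. Its contacts then consist of exactly one pivot in each of its pieces. Define a sequence $D$ to be zero outside the chain and one at the left end of the chain. Continue $D$ across each piece of the chain by the line that vanishes at the pivot of that piece.

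The sequence $D$ vanishes at every contact. It is also affine on every piece of $L$: this is automatic on short pieces, and the long pieces of other chains are disjoint from this chain. Hence the coefficients of $A_D$ are constant on blocks, and each $z\in Z$ satisfies $A_D(z)=D_k=0$ for some contact $k$. Since $A_D$ is a nonzero affine function, this is again a contradiction. ∎

The last implication uses an orientation of the long pieces, which we need again in Section 4. Let $L$ satisfy (b), and choose one anchor in each chain. For a long piece $P$, let $c$ be its first pivot, and define its *base* $p$ as follows.

- If $P$ lies to the right of the chosen anchor, then $P$ is *forward* and $p$ is its left endpoint.
- If $P$ lies to the left of the chosen anchor, then $P$ is *backward* and $p$ is its right endpoint.
- If $P$ is the chosen anchor, then $P$ is *backward* and $p$ is its last pivot.

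Thus $p<c$ for forward pieces and $c<p$ for backward pieces. Two facts follow directly from the definitions.

- **(O1)** If the base of $P$ is not a contact, it is an endpoint that $P$ shares with the next long piece in the direction of the anchor. We call that piece the *parent* of $P$. The parent of a backward piece is backward.
- **(O2)** The left end of each chain is a contact or lies in a backward piece.

**Lemma 3.5.** *Statement (b) implies statement (c).*

*Proof.* Build $\pi$ by listing all contacts first. Then treat the long pieces of each chain one at a time, moving outward from the anchor. For each piece, list its unlisted endpoints and then its unlisted interior points. This lists all of $K$, because a chain consisting of one point is a contact.

Let $L'\in\mathcal M(f)$ agree with $L$ at all points preceding $k$. By Lemma 3.2, it suffices to show that $L'_k\ge L_k$. This is clear when $k$ is a contact.

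Otherwise $k$ is listed while some piece $P$ is being treated. The difference $D=L'-L$ is convex on $P$. By (O1), it vanishes at the two distinct points $p$ and $c$. If $k$ is an endpoint of $P$, it lies outside the interval between $p$ and $c$, so $D_k\ge0$. If $k$ is an interior point, then $D$ vanishes at both endpoints and at the interior point $c$. It therefore vanishes on all of $P$. ∎

*Proof of Theorem 3.1.* The equivalence follows from Lemmas 3.3–3.5. The description of $\operatorname{conv}G$ then follows from Section 2. ∎

## 4 Number of Core Facets

A *cap* of $f$ is a maximal interval $C\subseteq\{1,\dots,n-1\}$ on which $\Delta_kf\le0$, provided that $\Delta_kf<0$ for some $k\in C$. We write $\bar C$ for $C$ together with its two neighbours, so that $f$ is concave on $\bar C$.

**Theorem 4.1.** *If $f$ has $q$ caps, then*
$$|\mathcal F(f)|\le\min\left\{2^{n-1},\ \binom{n+q}{q}\right\}.$$
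*If $q\ge1$, the second bound can be lowered by one. In particular, every SMP has at most $2^n$ core facets.*

For a supermodular SMP, the two signs give $q=0$ and $q=1$. The theorem then returns the bound $n+1$ of [XAG20].

**Theorem 4.2.** *Fix $d\ge2$. The largest number of core facets of an SMP of degree at most $d$ in $n$ variables is $\Theta(n^{\lfloor d/2\rfloor})$.*

### 4.1 Upper Bounds

Fix an orientation of each $L\in\mathcal F(f)$ as in Section 3.2. We prove each bound by encoding $L$ injectively.

**Lemma 4.3.** $|\mathcal F(f)|\le2^{n-1}$.

*Proof.* We assign to $L$ one of the $2^{n-1}$ subdivisions of $[0,n]$ into intervals with integer endpoints. In each backward piece take $[c-1,p]$. In each forward piece with $c\ge p+2$ take $[p,c+1]$. Cut everything else into unit intervals. Each interval lies within one piece. We show that the subdivision and $f$ determine $L$.

First scan the intervals $[a,b]$ of length at least two from right to left. Let $g$ be the maximum of $f$ and the lines of the backward pieces found so far, so that $g\le L$. Let $h$ be the line through $(a+1,f_{a+1})$ and $(b,g_b)$.

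- If the interval comes from a backward piece, then $a+1=c$, and $g_b=L_b$ by (O1). So $h$ is the line of that piece, and $h(b-1)\ge f_{b-1}$.
- If it comes from a forward piece, then $a+1<b-1=c$. Since $c$ is the first pivot, $f_{a+1}<L_{a+1}$. Together with $g_b\le L_b$, this gives $h(b-1)<L_{b-1}=f_{b-1}$.

Comparing $h(b-1)$ with $f_{b-1}$ thus distinguishes the two cases, and the scan recovers the lines of all backward pieces. The final $g$ satisfies $g\le L$, with equality at all contacts and on all backward pieces. By (O2), equality holds at the left end of every chain. In particular, $L_0=g_0$.

Now scan all intervals $[a,b]$ from left to right. We claim that the slope of $L$ on $[a,b]$ is the larger of its slope on the preceding interval, if there is one, and
$$\max_{a<k\le b}\frac{g_k-L_a}{k-a}.$$
Neither number exceeds the slope on $[a,b]$, and the first equals it unless $a$ is a knot. If $a$ is a knot, it suffices to find $k\in(a,b]$ with $g_k=L_k$. If the piece starting at $a$ is short, then $b$ is the left end of a chain, and we take $k=b$. If the piece is backward, any $k$ works. If it is forward, we take $k=c$. This proves the claim, which determines $L$. ∎

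**Lemma 4.4.** *$|\mathcal F(f)|\le\binom{n+q}{q}$, with strict inequality if $q\ge1$.*

*Proof.* Call a long piece *raised* if it contains a point that is not a contact. Let $P_1,\dots,P_j$ be the raised pieces from left to right, with lines $h_i$, first pivots $c_i$ and bases $p_i$. Every point outside these pieces is a contact, so $L=\max\{f,h_1,\dots,h_j\}$.

*Assigning caps.* Since $c_i$ is a pivot, $\Delta_{c_i}f\le\Delta_{c_i}L=0$. Let $C_i$ be the maximal interval containing $c_i$ on which $\Delta_kf\le0$. The function $h_i-f$ is convex on $\bar C_i$ and has a local minimum of zero at $c_i$. Hence $h_i\ge f$ on $\bar C_i$.

Suppose that $\Delta_kf=0$ throughout $C_i$. Then $h_i=f$ on $\bar C_i$, and by maximality $h_i<f$ at any point of $K$ adjacent to $\bar C_i$. So $P_i\subseteq\bar C_i$, and $P_i$ is not raised. This contradiction shows that $C_i$ is a cap. These caps are distinct, because $h_i(c_{i'})<L_{c_{i'}}=f_{c_{i'}}$ for $i'\ne i$.

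*The encoding.* Mark a unit interval $[v_i,v_i+1]\subseteq P_i$, where $v_i=p_i$ if $P_i$ is forward and $v_i=p_i-1$ if it is backward. Encode $L$ by the two sets $\{C_1,\dots,C_j\}$ and $\{v_1,\dots,v_j\}$. The number of possible codes is
$$\sum_j\binom qj\binom nj=\binom{n+q}{q}.$$
The empty code means $L=f$, which is impossible if $q\ge1$.

*Injectivity.* Let $L'$ have the same code, and denote its data by primes. Put $D_i=h_i-h_i'$. Both lines dominate $f$ on $C_i$, so
$$D_i(c_i)\le0\le D_i(c_i'). \tag{5}$$
Also, $D_i=L-L'$ on $[v_i,v_i+1]$. Call $P_i$ *high* if $L>L'$ at $p_i$. Call $P_i'$ *high* if $L'>L$ at $p_i'$. We claim:

> (†) If $D_i$ is strictly decreasing, then $P_i$ is forward and high, or $P_i'$ is backward and high.

If $D_i(v_i)>0$, then (5) gives $c_i>v_i$, which yields the first alternative. Otherwise $D_i(v_i+1)<0$, and (5) gives $c_i'\le v_i$, which yields the second. The claim also holds with the roles of $L$ and $L'$ exchanged.

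Suppose one of the two sequences has a high backward piece. Choose one with the largest index, say $P_i$. Its base is not a contact, so it has a parent. The parent is raised, so it is $P_{i+1}$, and it is backward. We have
$$D_{i+1}(p_i)\ge L_{p_i}-L'_{p_i}>0\ge D_{i+1}(c_{i+1}).$$
Since $p_i<c_{i+1}$, the line $D_{i+1}$ is strictly decreasing. By (†), $P'_{i+1}$ is backward and high. This contradicts the choice of $i$, so no backward piece is high.

Suppose next that some forward piece is high. Choose one with the smallest index, say $P_i$. Its parent is $P_{i-1}$, and in the same way $D_{i-1}(p_i)>0\ge D_{i-1}(c_{i-1})$. So $D_{i-1}$ is strictly increasing. By (†) with the roles exchanged, $P'_{i-1}$ is forward and high, or $P_{i-1}$ is backward and high. Both are impossible.

Hence no piece is high, and (†) shows that every $D_i$ is constant. By (5) every $D_i$ is zero, so $L=L'$. ∎

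*Proof of Theorem 4.1.* Combine Lemmas 4.3 and 4.4, and add over the two signs for the last assertion. ∎

### 4.2 Polynomials of Fixed Degree

**Lemma 4.5.** *Let $C_1,\dots,C_q$ be all the caps of $f$. If $h_i$ is a line with $h_i\ge f$ on $C_i$ for each $i$, then $\max\{f,h_1,\dots,h_q\}\in\mathcal M(f)$. Every member of $\mathcal M(f)$ dominates a sequence of this form.*

*Proof.* Let $L$ be the maximum and let $1\le k\le n-1$. Either $L_k=h_i(k)$ for some $i$, or $L_k=f_k$ and $k$ lies in no cap. In both cases there is a sequence $g\le L$ with $g_k=L_k$ and $\Delta_kg\ge0$. Hence $\Delta_kL\ge0$.

Conversely, let $L\in\mathcal M(f)$. The function $f$ is concave on the nondegenerate interval $\bar C_i$ and lies below the convex function $L$. Separating the hypograph of $f$ over $\bar C_i$ from the epigraph of $L$ gives a line $h_i$ with $h_i\ge f$ on $\bar C_i$ and $h_i\le L$ on $[0,n]$. ∎

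*Proof of Theorem 4.2.* Written in the variables $z$, the polynomial $m$ is still symmetric and multilinear of degree at most $d$. So $f_k$ is a linear combination of $\binom k0,\dots,\binom kd$, and $\Delta_kf$ is a polynomial in $k$ of degree at most $d-2$. If $f$ has $q$ caps, this polynomial changes sign at least $2q-2$ times. Thus $q\le\lfloor d/2\rfloor$, and Theorem 4.1 gives the upper bound.

For the lower bound put $q=\lfloor d/2\rfloor$, $X=[0,1]^n$ and $\varepsilon=1$, and let $n$ be large. Then $f_k=\sum_i\gamma_i\binom ki$, so $\Delta_kf$ can be any nonzero polynomial of degree at most $2q-2$.

If $q=1$, take $\Delta_kf=-1$. The $n$ lines through consecutive points of the graph of $f$ are distinct and satisfy Theorem 3.1(b).

Now let $q\ge2$. Put $w=n/(q-1)$, $\mu=8^{2-2q}$ and $M=q^{2q-2}$. Fix an irrational $\eta$ with $0<\eta<\mu/(32q^2M)$. Take $\Delta_kf=\phi(k/w)$, where
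$$\phi(t)=-\prod_{i=1}^{q-1}(t-i+1-\eta)(t-i+\eta).$$
This polynomial is positive exactly on the intervals $(i-1+\eta,\,i-\eta)$ for $1\le i\le q-1$. It is at least $\mu$ on the corresponding intervals $[i-\frac34,\,i-\frac14]$, and $|\phi|\le M$ on $[0,q-1]$. The caps of $f$ are
$$C_i=\{k:1\le k\le n-1,\ |k-iw|<\eta w\},\qquad i=0,\dots,q-1.$$
Each has between $\eta w-1$ and $2\eta w+1$ points, and $\Delta_kf<0$ at all of them.

Choose any $c_i\in C_i$ for each $i$. Let $h_i$ be the line that agrees with $f$ at $c_i$ and $c_i+1$. Then $h_i\ge f$ on $\bar C_i$. We claim that $h_i<f$ on $\bar C_j$ whenever $j\ne i$. For $k\in\bar C_j$,
$$f_k-h_i(k)=\sum_t|k-t|\,\Delta_tf,$$
where $t$ ranges over $c_i<t<k$ if $j>i$, and over $k<t\le c_i$ if $j<i$.

Consider the unit interval with endpoint $j$ that lies between $i$ and $j$. At least $w/2-1$ indices $t$ in the sum have $t/w$ in its middle half, and each of them has $|k-t|\ge w/8-1$. There are at most $q(2\eta w+1)$ negative terms, each at least $-qwM$. Hence
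$$f_k-h_i(k)\ \ge\ \mu\left(\tfrac w2-1\right)\left(\tfrac w8-1\right)-q^2Mw(2\eta w+1).$$
By the choice of $\eta$, this is positive for large $n$, which proves the claim.

By Lemma 4.5, the sequence $L=\max\{f,h_0,\dots,h_{q-1}\}$ lies in $\mathcal M(f)$. By the claim, $L=h_i$ on $\bar C_i$. So $\{k:L_k=h_i(k)\}$ is a long piece with the pivot $c_i$ and the further contact $c_i+1$. Either this piece is an anchor or $c_i+1$ is one.

All points outside these $q$ pieces are contacts. Hence every other long piece has a pivot, and every chain containing none of these pieces has a knot that is a contact. Thus $L$ satisfies Theorem 3.1(b).

Different choices of $c_i$ give different slopes on $\bar C_i$. We obtain at least $(\eta w-1)^q=\Omega(n^q)$ core facets. ∎

## 5 Monomials over Mixed-Sign Boxes

Let $m(x)=x_1\cdots x_n$ and $\ell<0<u$. After scaling the variables, and negating them if necessary, we may assume that $X=[-1,r]^n$ with $r\ge1$. The case $r=1$ is treated in [AGX19, XAG20], so let $r>1$.

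The two signs $\varepsilon$ give the two sequences $f_k=\pm(-r)^k$. Call $k$ a *peak* if $f_k=r^k$ and a *valley* if $f_k=-r^k$. Put
$$\alpha_k=r^k+r^{k-1},\qquad \sigma_k=\tfrac12\left(r^{k+2}-r^k\right).$$

A *walk* is a sequence $W=(a_0<a_1<\dots<a_t=n)$ in $K$, with $t\ge0$, such that:

- $a_0$ is $0$ or a valley;
- for $i\ge1$, we have $a_i=a_{i-1}+1$ if and only if $a_i$ is a peak.

Let $c_i$ be the last peak in $(a_{i-1},a_i]$, which is $a_i$ or $a_i-1$. Define $L=L^W$ by $L_{a_0}=f_{a_0}$, slope $-\alpha_{a_0}$ on $[0,a_0]$, and slope
$$s_i=\frac{r^{c_i}-L_{a_{i-1}}}{c_i-a_{i-1}}$$
on $[a_{i-1},a_i]$ for $i=1,\dots,t$ in turn. For this sequence, inequality (1) reads
$$\varepsilon y\le f_{a_0}+r^{a_0-1}\sum_{j\le a_0}(r-x_j)+\sum_{i=1}^t\frac{s_i}{r+1}\sum_{a_{i-1}<j\le a_i}(x_j+1). \tag{6}$$

**Theorem 5.1.** *Let $r>1$, and let $T_n$ be the number of core facets for $x_1\cdots x_n$ over $[-1,r]^n$.*

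1. *The core facets are given by the greedy rule, and only the first two and last two values of $j$ are needed in each of (2) and (3).*
2. *For $n\ge3$ we have $F_{\lfloor(n-1)/2\rfloor}\le T_n\le2^n$, where $F_i$ are the Fibonacci numbers with $F_1=F_2=1$.*
3. *If $r>2$, the inequalities (6), over both signs and all walks, list each core facet exactly once. In this case*
$$(T_2,T_3,T_4,T_5)=(3,5,8,12),\qquad T_n=2T_{n-2}+T_{n-4}\quad(n\ge6),$$
*and so $T_n=\Theta\big((1+\sqrt2)^{n/2}\big)$.*

The proof uses three lemmas.

**Lemma 5.2.** *Let $r>1$. Suppose that $0<s_1<\dots<s_t$ and that $L^W\ge f$ at all peaks after $a_0$. Then $L^W\in\mathcal F(f)$, and $W$ can be recovered from $L^W$.*

*Proof.* Write $L=L^W$. If $a_0\ge1$, then $L$ decreases on $[0,a_0]$ and passes through $(a_0-1,r^{a_0-1})$, so $L\ge f$ there. At a valley $k>a_0$ we have $L_k>L_{k-1}\ge f_{k-1}>0$. Thus $L\in\mathcal M(f)$. Its knots are $0,a_0,\dots,a_t$, and its unique minimizer is $a_0$. This determines $W$.

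Every long piece $[a,b]$ has the pivot $b-1$. The knot $a_0$ is an anchor. A chain that does not contain $a_0$ begins either at $0$, with $a_0=1$, or at a peak $a_i=c_i$. In both cases it begins at a contact. So Theorem 3.1(b) holds. ∎

The next two lemmas use the fact that $\alpha_k<\sigma_k$ when $r>2$. Indeed, $\sigma_k/\alpha_k=r(r-1)/2$.

**Lemma 5.3.** *If $r>2$, every walk satisfies the hypotheses of Lemma 5.2.*

*Proof.* We prove by induction on $i$ that $L\ge f$ on $[a_0,a_i]$ and that $0<s_1<\dots<s_i<\sigma_{c_i}$.

Let $a=a_{i-1}$. For each peak $c>a$, put $\tau_c=(r^c-L_a)/(c-a)$. Since $L_a\ge-r^a$, we have $\tau_c\le\alpha_c<\sigma_c$. The number $\tau_{c+2}$ is a weighted average of $\tau_c$ and $\sigma_c$, so $\tau_c$ increases with $c$. Therefore the slope $s_i=\tau_{c_i}$ is less than $\sigma_{c_i}$, and $L\ge f$ at all peaks in $(a,a_i]$.

Let $c$ be the first peak after $a$. If $i=1$, then $s_1\ge\tau_c>0$ because $L_a=f_a<r^c$. If $i>1$, then $c=c_{i-1}+2$. The preceding line passes through $(c_{i-1},r^{c_{i-1}})$ with slope less than $\sigma_{c_{i-1}}$, so it passes below $(c,r^c)$. Hence $s_i\ge\tau_c>s_{i-1}$.

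Finally, $s_i>0$ gives $L_k>L_{k-1}>0$ at each valley $k\in(a,a_i]$. ∎

**Lemma 5.4.** *If $r>2$, every $L\in\mathcal F(f)$ equals $L^W$ for some walk $W$.*

*Proof.* We use Theorem 3.1(b). A pivot $c$ has $\Delta_cf\le0$, so it is a peak. The slope of its piece is at most $f_c-f_{c-1}=\alpha_c<\sigma_c$, so the piece cannot contain $c+2$. Thus each long piece $[a,b]$ has the single pivot $b-1$, and $b$ is a valley. In particular, all anchors are knots.

Suppose a valley $v\ge1$ is a contact. It is not a pivot, so it is a knot. Since $L_{v-1}\ge r^{v-1}>L_v$, convexity gives $L_k>r^{v-1}>f_k$ for all $k<v-1$. So there is no contact to the left of $v-1$, and there is at most one such $v$.

The first piece $[0,b]$ has $b\le v$. It contains a contact smaller than $b$, namely its pivot if it is long and $0$ if it is short. Hence $b=v$ and $v-1$ is a contact. The slope on $[0,v]$ is therefore $-\alpha_v$.

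Put $a_0=v$ if such a valley exists, and $a_0=0$ otherwise. Let $a_1<\dots<a_t$ be the knots after $a_0$. No valley after $a_0$ is a contact.

Consider a chain whose left end is at least $a_0$. Its other knots are valleys after $a_0$, so its left end must be the anchor. It follows that $a_0$ is a contact. It also follows that the right end of each short piece $[a_{i-1},a_i]$ is a contact, and hence a peak. So $W=(a_0,\dots,a_t)$ is a walk and every $c_i$ is a contact. This gives $L=L^W$. ∎

*Proof of Theorem 5.1.* (1) Suppose a line dominates $f$ at the first two and last two points of an interval. It then dominates $f$ at the first and last peaks of that interval, if there are any. By convexity of $r^j$, it dominates $f$ on the whole interval. So the other values of $j$ do not affect the maxima in (2) and (3).

(2) The upper bound is Theorem 4.1. For the lower bound take the sign with $f_k=(-r)^k$, whose peaks are the even integers. Consider the walks with $a_0=0$ and $a_i\in\{2i,2i+1\}$ for all $i$. For these, $c_i=2i$, so $L^W$ agrees with $f$ at every peak.

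We claim that $\sigma_{2i-2}\le s_i<\sigma_{2i}$. This holds for $s_1=\sigma_0$. If $a_i=2i$, then $s_{i+1}=\sigma_{2i}$. If $a_i=2i+1$, then $s_{i+1}=2\sigma_{2i}-s_i$, and induction gives
$$\sigma_{2i}<s_{i+1}\le2\sigma_{2i}-\sigma_{2i-2}<\sigma_{2i+2}.$$
The last inequality holds because $\sigma_k$ is a positive multiple of $r^k$. This proves the claim. By Lemma 5.2, these walks give distinct core facets.

Such a walk is determined by the valleys it visits. These run from $3$ to the largest odd number in $K$, with gaps chosen freely from $\{2,4\}$. So the walks correspond to compositions of $\lfloor(n-1)/2\rfloor-1$ into ones and twos. There are $F_{\lfloor(n-1)/2\rfloor}$ of these.

(3) Lemmas 5.2–5.4 give the bijection. Fix one of the sequences $\pm(-r)^k$, and let $w_b$ count the walks that end at $b$. Then $w_0=1$, and for $b\ge1$,
$$w_b=w_{b-1}\ \text{ if $b$ is a peak},\qquad w_b=1+\sum_{a\le b-2}w_a\ \text{ if $b$ is a valley}.$$
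For a valley $b\ge4$ this gives $w_b-w_{b-2}=w_{b-2}+w_{b-3}=w_{b-2}+w_{b-4}$. The same recurrence follows for peaks $b\ge5$. The values $w_0,\dots,w_5$ are $1,1,1,3,3,7$ for $(-r)^k$ and $1,1,2,2,5,5$ for $-(-r)^k$. Adding the two sequences gives $T_n$. ∎

## 6 Separation

We count arithmetic operations and comparisons, and we assume that $f$ is given. We use the following result of Zemel [Zem84], stated here for the dual of his multiple-choice linear program. In fixed dimension, a sum of pointwise maxima of affine functions can be minimized with a number of operations linear in the total number of affine functions.

**Proposition 6.1.** *A point can be separated from $\operatorname{conv}G$ with $O(n\log n)$ operations in each of the following cases.*

1. *The number of caps is bounded by a constant for both signs. This includes every SMP of fixed degree.*
2. *$m(x)=x_1\cdots x_n$ and $X=[-1,r]^n$ with $r>2$.*

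*Proof.* Check the variable bounds and sort so that $z_1\ge\dots\ge z_n$. Put $\lambda_k=z_k-z_{k+1}$, where $z_0=1$ and $z_{n+1}=0$. These weights are nonnegative and sum to one, and $A_L(z)=\lambda\cdot L$. For convex $L$, no permuted copy of $A_L$ is smaller at $z$. So it suffices to minimize $\lambda\cdot L$ over $\mathcal M(f)$ with $O(n)$ operations, for each sign.

(1) Minimize the following function of $q$ lines, which has $2q$ real variables:
$$\sum_{k\in K}\lambda_k\max\{f_k,h_1(k),\dots,h_q(k)\}+\max\Big\{0,\ \max_i\max_{k\in C_i}\big(f_k-h_i(k)\big)\Big\}.$$
Zemel's algorithm does this with $O(n)$ operations. Then raise all the lines by the value of the last term. This makes that term zero and increases the first sum by at most the same amount. By Lemma 4.5, the resulting sequence $\max\{f,h_1,\dots,h_q\}$ is optimal.

(2) Start with $b=n$ and weights $\nu=\lambda$. The weights stay nonnegative and supported in $[0,b]$. Repeat the following steps.

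- If $b=0$, remove the remaining weight and stop.
- If $b\ge1$ is a peak, remove the weight at $b$ and move to $b-1$.
- If $b\ge1$ is a valley, scan leftwards for the largest $a\le b-2$ with $\sum_{k=a}^{b-1}(b-1-k)\nu_k\ge\nu_b$. If it exists, remove all weight on $(a,b]$ and just enough weight at $a$ to give the removed part barycentre $b-1$, and move to $a$. Otherwise remove all remaining weight, whose barycentre lies in $[b-1,b]$, and stop.

This takes $O(n)$ operations. The visited points, in reverse order, form a walk $W$, so $L^W\in\mathcal F(f)$ by Theorem 5.1.

Each nonzero removed part $\nu'$ is supported in one piece of $L^W$, and its barycentre $\xi$ satisfies $L^W(\xi)=f(\xi)$. Let $|\nu'|$ be its total weight. For any $L\in\mathcal M(f)$, Jensen's inequality gives
$$\nu'\cdot L\ \ge\ |\nu'|\,L(\xi)\ \ge\ |\nu'|\,f(\xi)\ =\ \nu'\cdot L^W.$$
The removed parts sum to $\lambda$, so $L^W$ is optimal. ∎

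## 7 Summary and Open Questions

The core facets of an SMP are exactly the lexicographically minimal convex majorants of the two sequences $\pm m(x^k)$, and an explicit greedy rule produces all of them. Their number is at most $2^n$. It can be exponential even for a single monomial, and its maximum in fixed degree $d$ has order $n^{\lfloor d/2\rfloor}$.

Three questions remain open.

1. The exponential growth rate of the largest number of core facets lies between $\sqrt{1+\sqrt2}\approx1.55$ and $2$. We have not determined it.
2. For the monomial with $1<r\le2$, our list of facets is complete but has repetitions, and we have no exact count.
3. We do not know whether separation takes $O(n\log n)$ operations for every SMP.

## References

[ABSY23] I. Arieli, Y. Babichenko, R. Smorodinsky and T. Yamashita. Optimal persuasion via bi-pooling. *Theoretical Economics* 18 (2023).

[AGX19] W. Adams, A. Gupte and Y. Xu. Error bounds for monomial convexification in polynomial optimization. *Mathematical Programming* 175 (2019).

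[AU25] V. Augias and L. Uhe. The economics of convex function intervals. arXiv:2510.20907.

[DM19] P. Dworczak and G. Martini. The simple economics of optimal persuasion. *Journal of Political Economy* 127 (2019).

[Edm70] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.

[KMS21] A. Kleiner, B. Moldovanu and P. Strack. Extreme points and majorization: economic applications. *Econometrica* 89 (2021).

[KTR22] J. Kim, M. Tawarmalani and J.-P. P. Richard. Convexification of permutation-invariant sets and an application to sparse principal component analysis. *Mathematics of Operations Research* 47 (2022).

[Lov83] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, Springer, 1983.

[LSS26] J. Lee, D. Skipper and E. Speakman. On the convex hull of the graph of a simple monomial. arXiv:2605.01493.

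[MF04] C. A. Meyer and C. A. Floudas. Trilinear monomials with mixed sign domains: facets of the convex and concave envelopes. *Journal of Global Optimization* 29 (2004).

[Rik97] A. D. Rikun. A convex envelope formula for multilinear functions. *Journal of Global Optimization* 10 (1997).

[She97] H. D. Sherali. Convex envelopes of multilinear functions over a unit hypercube and over special discrete sets. *Acta Mathematica Vietnamica* 22 (1997).

[SW53] I. J. Schoenberg and A. Whitney. On Pólya frequency functions III. *Transactions of the American Mathematical Society* 74 (1953).

[TRX13] M. Tawarmalani, J.-P. P. Richard and C. Xiong. Explicit convex and concave envelopes through polyhedral subdivisions. *Mathematical Programming* 138 (2013).

[XAG20] Y. Xu, W. Adams and A. Gupte. Polyhedral analysis of symmetric multilinear polynomials over box constraints. arXiv:2012.06394, version of April 2021.

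[Zem84] E. Zemel. An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems. *Information Processing Letters* 18 (1984).

## Appendix: Illustrative Examples

**Example 1.** Take $x_1x_2x_3x_4$ over $[-1,3]^4$ with $\varepsilon=-1$, so that $f=(-1,3,-9,27,-81)$. The convex envelope has five core facets. The table shows each one with its walk and one ordering that produces it.

| Walk $W$ | Sequence $L^W=L^\pi$ | Ordering $\pi$ |
|---|---|---|
| $(4)$ | $(351,243,135,27,-81)$ | $4,3,2,1,0$ |
| $(2,4)$ | $(15,3,-9,27,63)$ | $2,1,3,0,4$ |
| $(0,4)$ | $(-1,\frac{25}3,\frac{53}3,27,\frac{109}3)$ | $0,4,1,2,3$ |
| $(0,2,4)$ | $(-1,3,7,27,47)$ | $0,1,2,3,4$ |
| $(0,1,4)$ | $(-1,3,15,27,39)$ | $0,1,4,2,3$ |

The last row is the inequality $-y\le9+x_1+3(x_2+x_3+x_4)$. Its chains are $\{0\}$ and $[1,4]$, anchored at the knots $0$ and $1$. Its only long piece has the pivot $3$.

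**Example 2.** Take $x_1x_2x_3$ over $[-1,r]^3$ with $\varepsilon=1$, so that $f=(-1,r,-r^2,r^3)$. The line through $(1,r)$ and $(3,r^3)$ dominates $f$ exactly when $(r-2)(r+1)^2\le0$. For $1<r<2$ it is a core facet, with pivot $1$ and anchor $3$. It has no contact at a valley, so it does not come from a walk. Hence the threshold $2$ in Theorem 5.1(3) cannot be replaced by a smaller number.
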